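# The Smallest Detectable Feature Importance in Monotone Single Index Models

Claude

*Autonomous unpublished manuscript*

*Abstract:* The Generalized Covariance Measure (GCM) and Leave-One-Covariate-Out (LOCO) have recently been compared with each other through relative efficiency. In this paper we compare them with the best possible test. For a single index model with $p$ Gaussian covariates and an unknown bounded monotone link, we show that the smallest LOCO importance that can be reliably detected has the exact order
$$\min\Big\{n^{-1/2},\; n^{-5/6}+\frac{p\log\log n}{n}\Big\}.$$
GCM has threshold $n^{-1/2}$ in every dimension, so it is optimal exactly when $p\gtrsim\sqrt n/\log\log n$. In low dimension the optimal threshold lies far below the best attainable squared prediction error, $n^{-2/3}$. We reach it by weighting GCM with a smoothed gradient of the reduced model. This construction is model-agnostic and needs no refitting. For links of smoothness $s>2/3$ and fixed $p$, the same test adapts to the optimal threshold $n^{-(6s+1)/(6s+2)}$, up to a factor $\sqrt{\log n}$.

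## 1 Introduction

Wrapper methods decide whether a feature matters by querying a fitted prediction model. Two of the most widely used are LOCO [8] and GCM [14]. Zheng and Raskutti [19] compare them through relative variability, the ratio of a statistic's standard deviation to its mean. In the linear model they find GCM more efficient by a factor between 1 and 4. They extend the comparison to single index models with a monotone link, under conditions intended to make a linear approximation of the link accurate.

We ask how both methods compare with the best possible test when the link need not be close to linear. Monotone links are the natural setting for this question. For them GCM has no blind spot, since its target vanishes exactly when the LOCO importance does. What remains to be decided is how small an importance can be detected, and by which method.

Specifically, suppose that
$$Y=f(X)+\epsilon,\qquad f(X)=\eta(X^T\beta),$$
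with $\beta\in\mathbb R^p$ and the monotone link $\eta$ both unknown. The LOCO importance of feature $j$ is
$$\psi=E\big[\{f(X)-E(f(X)\mid X_{-j})\}^2\big].$$
In the linear model both methods work down to $\psi\asymp1/n$. With an unknown link and fixed $p$, three different exponents appear. GCM needs $\psi\gtrsim n^{-1/2}$. LOCO with a rate-optimal learner is guaranteed to work for $\psi\gtrsim n^{-2/3}$. The optimal test needs only $\psi\gtrsim n^{-5/6}$.

Section 2 defines the comparison criterion and the tests. Section 3 gives detection thresholds for arbitrary learners, monotone links and smooth links. Section 4 treats an unknown covariance matrix, and Section 5 concludes. The proofs are in the appendices.

### 1.1 Related work

*Tests based on prediction error.* The LOCO statistic is degenerate under the null. Williamson et al. [16] and Dai et al. [4] handle this by evaluating the two risks on separate samples, which requires $\psi\gtrsim n^{-1/2}$; see [10]. Floodgate [18] uses a known covariate distribution and obtains the reduced model by averaging the full one, as we do. Recent work gives finite-sample error control for related tests [12] and classifies the null hypotheses they address [11].

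*Tests based on residual covariance.* The weighted GCM is due to Scheidegger et al. [13]. The projected covariance measure [10] attains the minimax threshold $n^{-4s/(4s+p)}$ over $s$-Hölder regression functions, a rate of the classical type [7]. Both methods choose a direction by estimating the effect of $X_j$. Our weights use only the reduced model. Our exact calibration of GCM is the one used in model-X testing [3, 9].

**Single index models.** Least squares with a monotone link converges at rate $n^{-1/3}$ [1], and weighting by $\eta'$ is classical for smooth links [6]. The work closest to ours in technique is Zarifis et al. [17], on agnostic learning with a known monotone link. They weight by a Gaussian smoothing of $\eta'$, and they use monotonicity to bound the high-frequency part of $\eta$ by this smoothed derivative. Lemma 1 below is an inequality of the same kind. The exponent $5/12$, half of ours, occurs in the local power of a goodness-of-fit test for univariate isotonic regression [5]. We know of no earlier minimax threshold for the importance of one feature in a monotone single index model.

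### 1.2 Our contributions

- We determine the minimax detection threshold up to constants in every dimension, and identify the dimensions in which GCM attains it (Theorem 2).
- We introduce a gradient-weighted GCM. Given any learner with a sufficiently small $L_2$ error $\delta$, the resulting test detects importances of order $\delta/\sqrt n$, up to a factor of at most $\sqrt{\log\log n}$. The corresponding guarantees are $n^{-1/2}$ for GCM and $\delta^2$ for LOCO (Theorem 1).
- We find the minimax exponent for monotone links of every Hölder smoothness $s$. It has an elbow at $s=2/3$ (Theorem 3).

## 2 Feature selection test comparison

### 2.1 Detection threshold

We observe $2n$ independent copies of $(X,Y)$ and make the following assumptions.

**Assumption (A1).** $X$ is Gaussian in $\mathbb R^p$, $p\ge2$, with known mean and known nonsingular covariance.

**Assumption (A2).** $\eta$ is monotone with values in $[0,1]$.

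**Assumption (A3).** $\epsilon\sim N(0,\sigma^2)$ is independent of $X$, and $\sigma>0$ is known.

Let $\mathcal M$ be the resulting class of regression functions. Let $V$ be the residual $X_j-E(X_j\mid X_{-j})$ scaled to unit variance, and let $W$ be $X_{-j}$ after whitening. Then $(W,V)$ is standard Gaussian. Absorbing an affine map into $\eta$, we can write
$$f=\eta(a\,u^TW+bV),\qquad |u|=1,\quad a=\sqrt{1-b^2},\tag{2.1}$$
with $\eta$ nondecreasing. Put $g=E(f\mid W)$ and $S=\operatorname{Var}f$. Then $\psi=\|f-g\|^2\le S$, where $\|\cdot\|$ is the $L_2$ norm under the covariate distribution.

Fix $\alpha\in(0,1/2)$. Positive constants $c,C$ may change from line to line and depend only on $\alpha$ and $\sigma$ unless stated otherwise. We assume throughout that $n$ exceeds a constant of this kind. In particular, $p$ may depend arbitrarily on $n$.

**Definition 2.1 (Detection threshold).** The detection threshold of a test $\mathcal T$ over a class $\mathcal F$ is
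$$\Psi(\mathcal T,\mathcal F)=\sup\{\psi(f): f\in\mathcal F,\ P_f(\mathcal T\text{ rejects})<1-\alpha\}.$$
The minimax threshold $\Psi^*(\mathcal F)$ is its infimum over all tests that reject with probability at most $\alpha$ whenever $f\in\mathcal F$ and $\psi(f)=0$.

The tests below use $n$ observations to train a model $\hat f$ with values in $[0,1]$. The reduced model is $\hat g(w)=E_V\hat f(w,V)$. Sums over $i$ run over the other $n$ observations. We write $z(\gamma)$ for the two-sided normal critical value at level $\gamma$.

### 2.2 Generalized Covariance Measure

For a weight function $\omega$, define
$$T(\omega)=\frac{\sum_iV_iR_i}{(\sum_iR_i^2)^{1/2}},\qquad R_i=\omega(W_i)\{Y_i-\hat g(W_i)\},$$
with $0/0=0$. The GCM test rejects when $|T(1)|>z(\alpha/3)$.

**GCM limitation.** Let $f=\mathbf 1\{aW_1+bV>0\}$ with $b>0$ small. Then
$$\psi=\frac{\arccos(1-b^2)}{2\pi}\asymp b,\qquad E(Vf)=\frac b{\sqrt{2\pi}}.\tag{2.2}$$
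The feature matters only in a thin slab, but GCM collects noise from the whole sample. Its relative variability has order $1/(\sqrt n\,\psi)$, whereas that of LOCO with the true regression functions has order $1/\sqrt{n\psi}$. The relative efficiency of GCM in the sense of [19] therefore tends to zero with $\psi$.

### 2.3 Leave-one-covariate-out

The LOCO statistic is
$$\hat\psi=\frac1n\sum_i\big[\{Y_i-\hat g(W_i)\}^2-\{Y_i-\hat f(X_i)\}^2\big].$$
The LOCO test rejects when $\hat\psi>\{12(1+\sigma^2)/(\alpha n)\}^{1/2}\|\hat f-\hat g\|$.

**LOCO limitation.** The fit $\hat f=g$ has squared error $\psi$ and gives $\hat\psi=0$. Knowing only that $\|\hat f-f\|\le\delta$ therefore gives LOCO no guarantee for $\psi\le\delta^2$. Since $\mathcal M$ contains univariate isotonic regression, the worst-case value of $\delta^2$ is at least of order $n^{-2/3}$. This limits what prediction accuracy can guarantee for LOCO. It is not a lower bound for LOCO with every conceivable learner.

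### 2.4 Gradient-weighted GCM

In a single index model, $X_j$ matters where the reduced model is steep. A fit that has missed the effect of $X_j$ entirely can thus still show where to look for it.

For $\tau\in[0,1]$ and $\xi\sim N(0,I_{p-1})$, define
$$U_\tau h(w)=E\,h(\sqrt{1-\tau^2}\,w+\tau\xi),\qquad \Gamma_\tau h(w)=E\big[\xi\,h(\sqrt{1-\tau^2}\,w+\tau\xi)\big].$$
For $0<\tau<1$, $\Gamma_\tau h$ is a multiple of the gradient of $U_\tau h$. Both operators need only evaluations of $h$.

For each integer $\ell$ with $d_\ell:=2^\ell n^{-1/3}\ge1/n$, let $\tau_\ell$ be the smallest $\tau$ for which $\|\Gamma_\tau\hat g\|=d_\ell$. Discard $\ell$ if there is no such $\tau$. At most $1+\log_2n$ values remain. Set
$$\omega_\ell=U_{\tau_\ell}\,|\Gamma_{\tau_\ell}\hat g|,\qquad \alpha_\ell=\frac{\alpha}{9(1+|\ell|)^2}.$$

**Definition 2.2 (Combined test).** The test $\mathcal T^*$ rejects if the GCM test rejects, if the LOCO test rejects, or if $|T(\omega_\ell)|>z(\alpha_\ell)$ for some $\ell$.

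## 3 Main results: threshold comparison

### 3.1 Arbitrary learner

We first condition on the training sample and suppose only that $\|\hat f-f\|\le\delta$ for some $\delta\ge n^{-1/2}$. The test does not know $\delta$, and $\hat f$ need not be a single index function. Put
$$\kappa=\{\log(2+|\log_2(n^{1/3}\delta)|)\}^{1/2}.$$
The next assumption asks that the learner's error be small compared with the total signal.

**Assumption (B).** Either $S\ge\delta\sqrt{\log n}$, or $\sqrt{\psi S}\ge1600\,\delta^2\sqrt{\log n}$.

**Theorem 1.** *Under (A1)–(A3), $\mathcal T^*$ has level at most $\alpha$ for every $\hat f$. If $\|\hat f-f\|\le\delta$, each of the following holds with probability at least $1-\alpha/2$.*

*(a) The GCM test rejects if $\psi\ge Cn^{-1/2}$.*

*(b) The LOCO test rejects if $\psi\ge\max\{2\delta^2,C/n\}$.*

*(c) Under (B), $\mathcal T^*$ rejects if $\psi\ge C\kappa\,\delta/\sqrt n$.*

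The level guarantee does not use the single index structure. It holds under (A1) whenever $Y\perp X_j\mid X_{-j}$, $E(Y\mid X)\in[0,1]$ and $\operatorname{Var}(Y\mid X)\le\sigma^2$.

**Example 3.1.** Suppose that $S$ is bounded below and that the learner achieves the customary rate $\delta=n^{-1/4}$. The guarantees for GCM and LOCO both stop at $n^{-1/2}$. With the same fitted model, $\mathcal T^*$ detects importances of order $n^{-3/4}\sqrt{\log\log n}$.

### 3.2 Monotone links

**Theorem 2.** *Under (A1)–(A3), for every $p\ge2$,*
$$\Psi^*(\mathcal M)\asymp\min\Big\{n^{-1/2},\; n^{-5/6}+\frac{p\log\log n}{n}\Big\}.$$
*This order is attained by $\mathcal T^*$ with the penalized least squares learner of Lemma 4. The GCM test has threshold of order $n^{-1/2}$ for every $p$ and every learner.*

Writing $\bar p=p\log\log n$, the regimes are as follows.

| Dimension | Minimax threshold | Attained by |
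|---|---|---|
| $\bar p\le n^{1/6}$ | $n^{-5/6}$ | $\mathcal T^*$ |
| $n^{1/6}\le\bar p\le n^{1/3}$ | $\bar p/n$ | $\mathcal T^*$ |
| $n^{1/3}\le\bar p\le n^{1/2}$ | $\bar p/n$ | LOCO alone |
| $\bar p\ge n^{1/2}$ | $n^{-1/2}$ | GCM alone |

**Remark 1.**

- In low dimension the hardest links are staircases with $n^{1/3}$ steps at uncertain locations. In high dimension they have a single step far in the tail, in an unknown direction.
- The rate $\delta/\sqrt n$ in Theorem 1(c) cannot be improved for any $\delta\in[n^{-1/2}\log n,\,n^{-1/3}]$, even if a fit with error $\delta$ is supplied in advance. See the paragraph after Lemma 5.

### 3.3 Smooth monotone links

Let $\mathcal M_s$ consist of those $f\in\mathcal M$ whose link in (2.1) has $k=\lceil s\rceil-1$ derivatives and satisfies $|\eta^{(k)}(x)-\eta^{(k)}(y)|\le L|x-y|^{s-k}$. Constants may now depend on $s$ and $L$.

**Theorem 3.** *Under (A1)–(A3), for $s>2/3$, the test of Theorem 2 satisfies*
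$$c\,n^{-\frac{6s+1}{6s+2}}\le\Psi^*(\mathcal M_s)\le\Psi(\mathcal T^*,\mathcal M_s)\le C\Big\{n^{-\frac{6s+1}{6s+2}}\sqrt{\log n}+\frac{p\log\log n}n\Big\}.$$
*For $0<s\le2/3$, we have $\Psi^*(\mathcal M_s)\ge cn^{-5/6}$.*

The test uses neither $s$ nor $L$. For fixed $p$, smoothness up to $2/3$ does not change the order of the threshold. Above $2/3$ the exponent is exact, and a factor $\sqrt{\log n}$ remains between our bounds.

**Example 3.2.** For Lipschitz links and fixed $p$, the threshold is $n^{-7/8}$ up to this factor. The general Lipschitz threshold is $n^{-4/(4+p)}$ [10], and even its one-dimensional value $n^{-4/5}$ is larger.

## 4 Extension to unknown covariance

**Theorem 4.** *Let $p$ be fixed, and suppose that the mean and covariance in (A1) are unknown. With $3n$ observations, the bounds on $\Psi^*$ in Theorems 2 and 3 continue to hold, with constants that may also depend on $p$.*

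## 5 Conclusion

With an unknown monotone link, the differences between feature selection methods are powers of $n$. GCM is optimal once the dimension reaches $\sqrt n/\log\log n$. In low dimension, a feature can be detected even when its importance is far below the learner's squared error, because the reduced model shows where the feature can act. Our results are theoretical: the constants are not optimized, and the learner in Theorem 2 is not computationally efficient. Non-Gaussian covariates and the logarithmic gap in Theorem 3 remain open.

## References

[1] F. Balabdaoui, C. Durot and H. Jankowski. Least squares estimation in the monotone single index model. *Bernoulli* 25, 2019.

[2] A. Barron, L. Birgé and P. Massart. Risk bounds for model selection via penalization. *Probab. Theory Related Fields* 113, 1999.

[3] E. Candès, Y. Fan, L. Janson and J. Lv. Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B* 80, 2018.

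[4] B. Dai, X. Shen and W. Pan. Significance tests of feature relevance for a black-box learner. *IEEE Trans. Neural Netw. Learn. Syst.* 35, 2024.

[5] C. Durot and A.-S. Tocquet. Goodness of fit test for isotonic regression. *ESAIM Probab. Stat.* 5, 2001.

[6] W. Härdle, P. Hall and H. Ichimura. Optimal smoothing in single-index models. *Ann. Statist.* 21, 1993.

[7] Yu. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, 2003.

[8] J. Lei, M. G'Sell, A. Rinaldo, R. Tibshirani and L. Wasserman. Distribution-free predictive inference for regression. *J. Amer. Statist. Assoc.* 113, 2018.

[9] M. Liu, E. Katsevich, L. Janson and A. Ramdas. Fast and powerful conditional randomization testing via distillation. *Biometrika* 109, 2022.

[10] A. Lundborg, I. Kim, R. Shah and R. Samworth. The projected covariance measure for assumption-lean variable significance testing. *Ann. Statist.* 52, 2024.

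[11] G. Raskutti, K. Sankaran and J. Ye. Null importance: disentangling relevance for interpretable machine learning. arXiv:2609.19511, 2026.

[12] A. Reyero-Lobo, B. Thirion and P. Neuvial. Semi-knockoffs: a model-agnostic conditional independence testing method with finite-sample guarantees. arXiv:2601.23124, 2026.

[13] C. Scheidegger, J. Hörrmann and P. Bühlmann. The weighted generalised covariance measure. *J. Mach. Learn. Res.* 23, 2022.

[14] R. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48, 2020.

[15] A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.

[16] B. Williamson, P. Gilbert, N. Simon and M. Carone. A general framework for inference on algorithm-agnostic variable importance. *J. Amer. Statist. Assoc.* 118, 2023.

[17] N. Zarifis, P. Wang, I. Diakonikolas and J. Diakonikolas. Robustly learning monotone generalized linear models via data augmentation. *COLT*, 2025. arXiv:2502.08611.

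[18] L. Zhang and L. Janson. Floodgate: inference for model-free variable importance. arXiv:2007.01283, 2020.

[19] C. Zheng and G. Raskutti. Comparing model-agnostic feature selection methods through relative efficiency. arXiv:2508.14268, 2025.

## Appendix A. Means and variances of the test statistics

Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function, $Z$ and $Z'$ are independent standard normal variables, and $M=2\sqrt{\log n}$. Note that $P(|Z|>M)\le n^{-2}$. In this appendix $\hat f$ is fixed.

### A.1 Population quantities

Let $\gamma_k$ be the coefficients of $\eta$ in the orthonormal Hermite basis $(H_k)$. For $t\in(0,1]$, let $(Z,Z_t)$ be a standard normal pair with correlation $1-t^2$. Its density is
$$\phi_t(x,y)=\frac1{2\pi t\sqrt{2-t^2}}\exp\Big\{-\frac{(x+y)^2}{4(2-t^2)}-\frac{(x-y)^2}{4t^2}\Big\}.$$
Define
$$D(t)=\tfrac12E\{\eta(Z)-\eta(Z_t)\}^2=\sum_{k\ge1}\gamma_k^2\{1-(1-t^2)^k\},$$
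$$I(t)=\iint\phi_t(x,y)\,d\eta(x)\,d\eta(y)=\sum_{k\ge1}k\gamma_k^2(1-t^2)^{k-1}.$$
The last equality follows from Mehler's formula and $\int H_{k-1}\phi\,d\eta=\sqrt k\,\gamma_k$. Thus $I$ is continuous and nonincreasing, and
$$D(t)=\int_0^t2rI(r)\,dr,\qquad D(t)\ge t^2S,\qquad\psi=D(|b|).\tag{A.1}$$
For the last identity, resample $V$ in (2.1). The two indices then have correlation $1-b^2$.

Since $\Phi(1-\Phi)\le2\phi$, every bounded nondecreasing $\zeta$ satisfies
$$E|\zeta(Z)-\zeta(Z')|=2\int\Phi(1-\Phi)\,d\zeta\le4\int\phi\,d\zeta=4E[Z\zeta(Z)].\tag{A.2}$$
If $\zeta$ has values in $[0,1]$, this gives $\operatorname{Var}\zeta(Z)\le2E[Z\zeta(Z)]$. Applying it to $\eta$, and to $f$ conditionally on $W$, yields
$$S\le2\gamma_1,\qquad \psi\le2|E(Vf)|=2|b|\gamma_1.\tag{A.3}$$

Call a link *clipped* if it is constant on $(-\infty,-M]$ and on $[M,\infty)$. Let $\bar\eta$ be the clipped link that agrees with $\eta$ on $[-M,M]$. Then $\|\bar\eta-\eta\|\le1/n$ and $\operatorname{Var}\bar\eta(Z)\le S$.

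**Lemma 1.** *Let $0<r\le t\le1/M$.*

*(a) If $\eta$ is clipped, then $D(r)\le4rtI(t)$ and $D(r)\le2(r/t)D(t)$.*

*(b) For any link with $D(r)\ge4n^{-2}$, we have $D(r)\le16rtI(t)$.*

*Proof.* For $|x|,|y|\le M$,
$$\frac{r\phi_r(x,y)}{t\phi_t(x,y)}\le\exp\Big\{M^2\Big(\frac1{2-t^2}-\frac12\Big)\Big\}\le e^{M^2t^2/2}\le2.$$
For a clipped link, $d\eta$ is a nonnegative measure on $[-M,M]$. Hence $rI(r)\le2tI(t)$ whenever $r\le t\le1/M$. Integrating gives the first bound in (a). With $\lambda=r/t$, it also gives
$$D(r)=\lambda\int_0^t2(\lambda x)I(\lambda x)\,dx\le2\lambda D(t).$$

For (b), let $\bar D$ and $\bar I$ correspond to $\bar\eta$. As a function of the link, $\sqrt{D(r)}$ is a seminorm bounded by the $L_2$ norm. So $\sqrt{\bar D(r)}\ge\sqrt{D(r)}-1/n\ge\sqrt{D(r)}/2$. Also $\bar I\le I$, because $d\bar\eta\le d\eta$. Now apply (a). ∎

### A.2 GCM and LOCO statistics

Under the null, the $V_i$ are independent of the $R_i$. So $T(\omega)$ is conditionally standard normal unless all the $R_i$ vanish. In general, with $v^2=(1+\sigma^2)\|\omega\|^2$,
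$$E(VR)=E(\omega Vf),\qquad E(R^2)\le v^2,\qquad E(V^2R^2)\le v^2.$$

**Lemma 2.** *If $\sqrt n\,|E(\omega Vf)|\ge C(1+z)\|\omega\|>0$, then $P(|T(\omega)|>z)\ge1-\alpha/2$.*

*Proof.* By the Markov and Chebyshev inequalities, with probability at least $1-\alpha/2$ we have both $\sum R_i^2\le4nv^2/\alpha$ and $|\sum V_iR_i|\ge n|E(\omega Vf)|-v\sqrt{4n/\alpha}$. ∎

For LOCO, put $\hat e=\hat f-\hat g$. Each summand of $\hat\psi$ equals $\hat e\,(2Y-\hat f-\hat g)$. Therefore
$$E\hat\psi=\|f-\hat g\|^2-\|f-\hat f\|^2\ge\psi-\delta^2,\qquad\operatorname{Var}\hat\psi\le\frac{4(1+\sigma^2)\|\hat e\|^2}n.\tag{A.4}$$
Under the null, $E\hat\psi=-\|\hat e\|^2$, because $E(\hat e\mid W)=0$. Since conditional expectation is an orthogonal projection, we also have $\|\hat g-g\|\le\delta$ and $\|\hat e\|\le\sqrt\psi+\delta$.

### A.3 Gradient-weighted statistics

**Lemma 3.** *Let $\|\hat f-f\|\le\delta$ with $\delta\ge n^{-1/2}$. Suppose that some $t\in[\sqrt2|b|,1]$ satisfies*
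$$t^2I(t)\ge50\delta^2\qquad\text{and}\qquad nb^2I(t)\ge C\kappa^2.$$
*Then $\mathcal T^*$ rejects with probability at least $1-\alpha/2$.*

*Proof.* If $h_k$ is the Hermite component of degree $k$ of a function $h$, then
$$\|\Gamma_\tau h\|^2=\sum_{k\ge1}k\tau^2(1-\tau^2)^{k-1}\|h_k\|^2.$$
Each multiplier is at most 1. So $\|\Gamma_\tau h\|\le\|h\|$, and $\|\Gamma_\tau h\|$ is continuous in $\tau$ and vanishes at $\tau=0$.

For $\tau>0$, put $r=r(\tau)=(b^2+a^2\tau^2)^{1/2}$ and
$$m_r(w)=\frac1rE\big[Z\,\eta(\sqrt{1-r^2}\,u^Tw+rZ)\big]=\frac1r\int\phi\Big(\frac{y-\sqrt{1-r^2}\,u^Tw}r\Big)d\eta(y).$$
The second expression shows that $m_r\ge0$ and $\|m_r\|^2=I(r)$. Write $rZ=a\tau u^T\xi+bV$. Then $E(\xi\mid Z)=a\tau uZ/r$ and $E(V\mid Z)=bZ/r$, which give
$$|\Gamma_\tau g|=a\tau\,m_r,\qquad U_\tau\{E(Vf\mid W)\}=b\,m_r.\tag{A.5}$$
In particular,
$$\big\|\,|\Gamma_\tau\hat g|-a\tau m_r\big\|\le\|\Gamma_\tau(\hat g-g)\|\le\delta.\tag{A.6}$$

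Choose $\ell$ with $2\delta\le d_\ell<4\delta$, and choose $\tau'\le1$ with $r(\tau')=t$. Since $a^2\tau'^2=t^2-b^2\ge t^2/2$, (A.6) gives $\|\Gamma_{\tau'}\hat g\|\ge5\delta-\delta>d_\ell$. Hence $\tau_\ell$ exists and $r_\ell:=r(\tau_\ell)\le t$.

The function $|\Gamma_{\tau_\ell}\hat g|$ has norm $d_\ell\ge2\delta$ and lies within $\delta$ of a positive multiple of $m_{r_\ell}$. The angle between the two in $L_2$ is therefore at most $\pi/6$. Since $U_\tau$ is a self-adjoint contraction, (A.5) gives
$$|E(\omega_\ell Vf)|=|b|\,\big\langle|\Gamma_{\tau_\ell}\hat g|,m_{r_\ell}\big\rangle\ge\frac{\sqrt3}2|b|\,d_\ell\sqrt{I(r_\ell)}\ge\frac{\sqrt3}2|b|\sqrt{I(t)}\,\|\omega_\ell\|.$$
Finally $1+z(\alpha_\ell)\le C\kappa$, so Lemma 2 applies. ∎

## Appendix B. Proofs of theorems

### B.1 Proof of Theorem 1

The GCM test has level at most $\alpha/3$. So does the LOCO test, by Section A.2 and Chebyshev's inequality. Also $\sum_\ell\alpha_\ell<\alpha/3$. This proves the claim about the level.

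Part (a) follows from (A.3) and Lemma 2. In part (b), (A.4) gives $E\hat\psi\ge\psi/2$, while the critical value and the standard deviation are at most $C\sqrt{\psi/n}$. Chebyshev's inequality gives the claim.

In part (c) we have $\psi\ge C/n$, so by (b) we may assume $\psi<2\delta^2$. Put
$$t_1=800|b|\delta^2/\psi\ \ge\ \sqrt2|b|.$$
If $t_1\le1/M$, Lemma 1(b) gives $\psi\le16|b|t_1I(t_1)$. Therefore
$$t_1^2I(t_1)\ge50\delta^2,\qquad b^2I(t_1)\ge\frac{\psi^2}{12800\,\delta^2},\tag{B.1}$$
and Lemma 3 applies.

By (A.1), $|b|\le\sqrt{\psi/S}$, so the second alternative in (B) forces $t_1\le1/M$. If $t_1>1/M$, the first alternative must hold. Then (A.3) gives
$$|E(Vf)|\ge\frac{|b|S}2\ge\frac{\psi S}{1600M\delta^2}\ge\frac{\psi}{3200\,\delta},$$
and Lemma 2 applies with $\omega=1$. ∎

### B.2 Proof of Theorem 2: upper bound

The learner is a penalized least squares estimator of the usual kind [2]. Lemma 1 supplies the bound on local entropy.

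**Lemma 4.** *There is a learner such that, for every $f\in\mathcal M$ with $S>0$, with probability at least $1-\alpha/2$,*
$$\|\hat f-f\|^2\le\delta^2:=C_0\Big\{S^{1/3}\log(1/S)\,n^{-2/3}+\frac{p\log\log n+\log n}n\Big\},\qquad C_0\ge1.$$

*Proof. Step 1: links.* Under any probability measure, the monotone functions into $[0,1]$ have an $L_2$ cover of radius $r$ with log-cardinality at most $C/r$, where $C$ is universal [15, Theorem 2.7.5].

For $1\le k\le\log_2n$, let $\mathcal H_k$ be the set of clipped links with variance at most $2^{-k}$. For $\eta\in\mathcal H_k$, put $\zeta=\eta\circ\Phi^{-1}-E\eta(Z)$ on $(0,1)$. Monotonicity gives $\zeta(x)^2\min(x,1-x)\le2^{-k}$.

Cut $(0,1)$ at the points $2^{-i}$ and $1-2^{-i}$, $1\le i\le k$. Each of the $2k$ resulting intervals $J$ satisfies $|J|\sup_J\zeta^2\le2^{-k}$; on the two end intervals, use $|\zeta|\le1$. After rescaling, the restrictions to $J$ have an $L_2(J)$ cover of radius $r/(4\sqrt{2k})$ with log-cardinality at most $Ck^{1/2}2^{-k/2}/r$.

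Cover the mean to within $r/4$, and move the centres into $\mathcal H_k$. This gives an $r$-net of $\mathcal H_k$ with log-cardinality at most $C\{k^{3/2}2^{-k/2}/r+\log(e/r)\}$. Let $\mathcal E_k$ be this net at the radius $r_k$ defined by
$$r_k^2=k2^{-k/3}n^{-2/3}+(\log n)/n.$$
Then $k+\log|\mathcal E_k|\le Cnr_k^2$.

*Step 2: directions.* Fix a clipped link $\eta$. Consider functions $\eta(\theta^Tx)$, with $|\theta|=1$ and $x=(W,V)$, whose pairwise distances lie in $(r,R]$. We claim that there are at most $(CMR^2/r^2)^p$ of them.

Cover the sphere by $(CM)^p$ sets of diameter at most $1/M$. Within one set, let the largest and smallest distances between the directions be $\sqrt2t$ and $\sqrt2\lambda t$. By Lemma 1(a),
$$r^2<2D(\lambda t)\le4\lambda D(t)\le2\lambda R^2.$$
Comparing volumes, the set contains at most $(1+2/\lambda)^p\le(5R^2/r^2)^p$ directions. This proves the claim.

Let $\mathcal N_\eta$ be a maximal $\sqrt{p/n}$-separated set of these functions. At most $(CMi)^p$ of its members $h$ satisfy $n\|h-f\|^2<ip$. Hence, for any fixed $c_0>0$,
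$$\sum_{h\in\mathcal N_\eta}e^{-c_0n\|h-f\|^2}\le\Big(\sum_{i\ge1}CMi\,e^{-c_0(i-1)}\Big)^p\le(C'M)^p.\tag{B.2}$$

*Step 3: selection.* Put $\operatorname{pen}(k)=4\sigma^2(k+\log|\mathcal E_k|)$. Let $\hat f$ minimize the training residual sum of squares of $h$ plus $\operatorname{pen}(k)$, over all $k$ and all $h\in\bigcup_{\eta\in\mathcal E_k}\mathcal N_\eta$.

Let $\Lambda(h)$ be the residual sum of squares of $h$ minus that of $f$, and take $2c_0=1-e^{-1/(8\sigma^2)}$. Since $|h-f|\le1$,
$$Ee^{-\Lambda(h)/(4\sigma^2)}=\big[Ee^{-(h-f)^2/(8\sigma^2)}\big]^n\le e^{-2c_0n\|h-f\|^2}.$$
By (B.2), the sum over all $(k,h)$ of
$$\exp\big[c_0n\|h-f\|^2-\{\Lambda(h)+\operatorname{pen}(k)\}/(4\sigma^2)\big]$$
has expectation at most $(C'M)^p$. Apply Markov's inequality and use the minimizing property of $\hat f$. With probability at least $1-\alpha/4$, for every candidate $(k,h)$,
$$n\|\hat f-f\|^2\le C\{|\Lambda(h)|+\operatorname{pen}(k)+p\log M\}.$$

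Take $k=\lfloor\log_2\min(1/S,n)\rfloor$. The clipped version of the true link lies in $\mathcal H_k$, so some fixed candidate $h$ satisfies $\|h-f\|\le1/n+r_k+\sqrt{p/n}$. For this candidate, $E|\Lambda(h)|\le2n\|h-f\|^2+\sigma^2$. A second application of Markov's inequality completes the proof. ∎

We now prove the upper bound. Theorem 1(a) covers $\psi\ge Cn^{-1/2}$. Suppose instead that $\psi\ge C(n^{-5/6}+p\log\log n/n)$ with $C$ large, and work on the event of Lemma 4. By Theorem 1(b), we may assume $\psi<2\delta^2$. The second term of $\delta^2$ is at most $\psi/4<\delta^2/2$, so
$$\delta^2\le2C_0S^{1/3}\log(1/S)\,n^{-2/3}.\tag{B.3}$$
Since $S\ge\psi\ge1/n$, it follows that
$$\frac{\delta^4\log n}{\psi S}\le\frac{C\log^3n}{(n\psi)^{4/3}}\longrightarrow0.\tag{B.4}$$
Thus the second alternative in (B) holds. Also (B.3) gives $\delta\le Cn^{-1/3}$, and hence $\kappa\delta\le Cn^{-1/3}$. Theorem 1(c) applies, and the total error probability is at most $\alpha$. ∎

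### B.3 Proof of Theorem 2: lower bounds

We use the mixture method [7]. Suppose that a prior on $\{\psi=0\}$ and a prior on $\{\psi\ge r\}$ produce data distributions at total variation distance less than $1-2\alpha$. Then $\Psi^*\ge r$.

**Staircases.** Fix a nondecreasing $C^\infty$ function $\chi$ that equals 0 on $(-\infty,-1]$ and 1 on $[1,\infty)$. Let $K$ be an integer with $\frac12\log^2n\le K\le n^{1/3}$. Put $\vartheta=K^{-3/2}$ and $h=h_0\sqrt{K/n}$, where $h_0\le\min(1/2,\sigma)$.

Let $\xi_1,\dots,\xi_K$ be independent, with $\xi_k$ uniform on the middle third of the cell $A_k=[(k-1)/K,k/K)$. Define
$$\eta_\xi(x)=h\sum_{k=1}^K\chi\Big(\frac{x-\xi_k}\vartheta\Big),\qquad f^0_\xi=\eta_\xi(W_1),\qquad f^1_\xi=\eta_\xi(W_1+\vartheta V).$$
Both functions belong to $\mathcal M$, because $Kh\le h_0$. Clearly $\psi(f_\xi^0)=0$.

**Lemma 5.** *We have $\psi(f^1_\xi)\ge ch_0^2\sqrt K/n$. The two mixtures are at total variation distance at most $Ch_0+o(1)$.*

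*Proof.* Given $W$, the $K$ summands of $f_\xi^1$ are nondecreasing in $V$, so their covariances are nonnegative. The $k$th summand has conditional variance at least $ch^2$ when $|W_1-\xi_k|\le\vartheta$. Hence $\psi\ge cKh^2\vartheta=ch_0^2\sqrt K/n$.

In $f_\xi^1$, replace $V$ by its truncation $\bar V$ to $[-\sqrt K/4,\sqrt K/4]$. This changes the data distribution by at most $2ne^{-K/32}=o(1)$ in total variation. Now $\vartheta(1+|\bar V|)\le1/(3K)$. So, on the event $W_1\in A_k$, every step other than the $k$th is identically $0$ or $h$. For $W_1\notin[0,1)$ the two regression functions agree and do not depend on $\xi$. Given the design, both mixtures are therefore products over cells, and the Kullback–Leibler divergences of the cells add.

Fix a cell $A$, and write $\xi$ for its step location. Subtract the known level and divide by $\sigma$. Under hypothesis $r\in\{0,1\}$, the responses in this cell have unit variance and mean
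$$q^r_\xi=H\chi\{(W_1-\xi)/\vartheta+r\bar V\},\qquad H=h/\sigma\le1.$$
Let $p_r$ be their mixture density. Put $\bar q=E_\xi q^0_\xi$ and $\nu=\operatorname{Var}_\xi q_\xi^0$. By Jensen's inequality,
$$p_0\ge\tilde p:=\prod_{i:\,W_{i1}\in A}\phi\{y_i-\bar q(X_i)\}\,e^{-\nu(X_i)/2}.$$
Hence $\mathrm{KL}(p_1\|p_0)\le\int(p_1-p_0)^2/\tilde p$. Expand the square, use
$$\int\frac{\phi(y-x)\phi(y-x')}{\phi(y-m)}\,dy=e^{(x-m)(x'-m)},$$
and average over the design. With $\xi'$ an independent copy of $\xi$, we obtain
$$E\,\mathrm{KL}(p_1\|p_0)\le E_{\xi,\xi'}\sum_{r,r'\in\{0,1\}}(-1)^{r+r'}(1+J_{rr'})^{2n},\tag{B.5}$$
where
$$J_{rr'}=E_X\Big[\mathbf 1_A(W_1)\big\{e^{(q^r_\xi-\bar q)(q^{r'}_{\xi'}-\bar q)+\nu/2}-1\big\}\Big].$$

Let $e_\xi=|q_\xi^1-q^0_\xi|/H$. Its Lebesgue integral in either $\xi$ or $W_1$ equals $\vartheta|\bar V|$. It follows that
$$|J_{rr'}|\le CH^2/K\le C/n,\qquad|J_{rr'}-J_{00}|\le CH^2\vartheta.$$
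The mixed partial derivative of $e^{xx'}$ is bounded on $[-1,1]^2$, and $\xi$ has density at most $3K$. Therefore
$$E_{\xi,\xi'}|J_{11}-J_{10}-J_{01}+J_{00}|\le CH^2E_X\big[\mathbf 1_A(W_1)(E_\xi e_\xi)^2\big]\le CH^2K\vartheta^2.$$

On $|x|\le C/n$, the first two derivatives of $(1+x)^{2n}$ are bounded by $Cn$ and $Cn^2$. A Taylor expansion at $J_{00}$ bounds (B.5) by
$$C(nH^2K\vartheta^2+n^2H^4\vartheta^2)\le Ch_0^2/K.$$
Sum over the $K$ cells and apply Pinsker's inequality. ∎

Taking $K=\lfloor n^{1/3}\rfloor$ and $h_0$ small gives $\Psi^*(\mathcal M)\ge cn^{-5/6}$. For general $K$, every $f_\xi^r$ lies within $L_2$ distance $2h$ of the fixed function $Kh\min\{\max(W_1,0),1\}$. Moreover $S\asymp K^3/n$. With $K=\lfloor n\delta^2\rfloor$, this fixed function has error at most $\delta$, and the alternatives satisfy (B) and $\psi\ge c\delta/\sqrt n$. This proves the second claim of Remark 1.

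**Steps in the tail.** It remains to prove the lower bound $c\min\{n^{-1/2},p\log\log n/n\}$. We may assume $p\ge n^{1/7}$, since otherwise the staircase bound is larger. For a small constant $c_*$, define $m$ and $q$ by
$$m=c_*\min\{n^{-1/2},\,p\log\log n/n\}=1-\Phi(q).$$
Then $q^2\asymp\log n$ and $m\asymp\phi(q)/q$.

Take $f=0$ under the null. Under the alternative, take $f_u=\mathbf 1\{au^TW+bV>q\}$, with $b=1/q$ and $u$ uniform on the unit sphere of $\mathbb R^{p-1}$. By (A.1),
$$\psi(f_u)=\int_0^{1/q}2r\phi_r(q,q)\,dr\ge c\,\phi(q)/q\ge cm.$$

Let $u'$ be an independent copy of $u$. Put $R=u^Tu'$, $O=E_X(f_uf_{u'})$ and $\lambda=e^{1/\sigma^2}-1$. Under the null, the second moment of the likelihood ratio is
$$E(1+\lambda O)^{2n}\le Ee^{2\lambda nO}.$$
The two indices have correlation $\rho=a^2R+b^2$. Since $e^{x^2/2}\{1-\Phi(x)\}$ is decreasing and $a^2\ge1/2$,
$$O\le1-\Phi\big(q\sqrt{2/(1+\rho)}\big)\le m\,e^{-q^2(1-R)/8}.$$
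Also $1-R^2$ has the Beta$((p-2)/2,1/2)$ distribution, so $P(R>x)\le(1-x^2)^{(p-2)/2}$ for $x\in[0,1]$. We split $Ee^{2\lambda nO}$ into three parts.

1. If $R\le q^{-2}$, then $\rho\le2q^{-2}$. The derivative of $O$ in $\rho$ is the bivariate normal density at $(q,q)$. Hence $O\le m^2+Cq^{-2}e^{-q^2}\le Cm^2$. This part contributes at most $e^{Cc_*^2}$.
2. The part $q^{-2}<R\le1-1/q$ contributes at most $\exp\{Cpe^{-q/8}\log\log n-(p-2)/(2q^4)\}=o(1)$.
3. The part $R>1-1/q$ contributes at most $\exp(2\lambda c_*p\log\log n)\,(2/q)^{(p-2)/2}$. This is $o(1)$ if $2\lambda c_*<1/5$, because $\log q=\frac12\log\log n+O(1)$.

The chi-square divergence is thus at most $e^{Cc_*^2}-1+o(1)$. Choosing $c_*$ small completes the minimax lower bound.

**The GCM test.** Theorem 1(a) gives the upper bound on its threshold. For the lower bound, take the function in (2.2) with $b=c_*n^{-1/2}$. Put $Y_i^0=\mathbf 1\{W_{i1}>0\}+\epsilon_i$ and $\Delta_i=Y_i-Y_i^0$. Then $E\Delta_i^2+E|V_i\Delta_i|\le Cb$.

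The statistic $T^0$ computed from the $Y_i^0$ is standard normal. Its squared denominator exceeds $n\sigma^2/2$ with probability tending to one, whatever $\hat g$ is. Since $\sum\Delta_i^2=o_P(n)$, with probability tending to one we have
$$|T(1)|\le\{1+o_P(1)\}\Big(|T^0|+Cn^{-1/2}\sum_i|V_i\Delta_i|\Big).$$
The last term has expectation at most $Cc_*$. For small $c_*$ the rejection probability is below $\alpha$, although $\psi\asymp n^{-1/2}$. ∎

### B.4 Proof of Theorem 3

**Lower bounds.** Apply Lemma 5 with $K=\lfloor n^{\min\{1/3,\,1/(3s+1)\}}\rfloor$. Then $h\vartheta^{-s}\le h_0$ and $Kh\le h_0$.

For $s>1$, the derivatives of the steps have disjoint supports, so $\eta_\xi$ has Hölder constant at most $Ch\vartheta^{-s}$. For $s\le1$, we have
$$|\eta_\xi(x)-\eta_\xi(y)|\le\min\big\{Ch|x-y|/\vartheta,\ 2h+Kh\min(|x-y|,1)\big\}\le Ch_0|x-y|^s.$$
Standardizing the index changes the constant by at most $2^s$. For small $h_0$ both priors are therefore supported on $\mathcal M_s$, and $\sqrt K/n$ has the stated order.

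**Upper bound.** Let $\delta$ be as in Lemma 4, and put $x=n\psi$ and $y=n\delta^2$. Suppose that $\psi$ exceeds the stated bound, so that
$$x\ge n^{1/(6s+2)}\sqrt{\log n}.\tag{B.6}$$
As in Section B.2, we may assume $\psi<2\delta^2$. Then (B.3) and (B.4) hold, so $t_1\le1/M$ and (B.1) holds.

Let $t\le t_1$ be the smallest number that is at least $\sqrt2|b|$ and satisfies $t^2I(t)\ge50\delta^2$. Put $Q=nb^2I(t)$. Here $\kappa^2\le C\log\log n$. By Lemmas 2 and 3, the test has the required power unless
$$Q\le C\log\log n\qquad\text{and}\qquad|E(Vf)|\le Cn^{-1/2}.\tag{B.7}$$
We show that (B.7) is impossible. In the rest of this proof, $\lesssim$ hides constants and fixed powers of $\log\log n$.

By (B.1), $Q\ge cx^2/y$, so $x^2\lesssim y$. If $t=\sqrt2|b|$, then $Q\ge25y>12x$, which contradicts (B.6) and (B.7). Hence $t^2I(t)=50\delta^2$ by continuity.

By (A.1) and Lemma 1(b), $t^2S\le D(t)\le16t^2I(t)$. Together with (B.3), this gives $nI(t)\ge cy^3/\log^3n$. Since $b^2=Q/\{nI(t)\}$ and $t^2=50y/\{nI(t)\}$, we obtain
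$$|b|\lesssim(\log n)^{3/2}x^{-3},\qquad t\lesssim(\log n)^{3/2}x^{-2}.\tag{B.8}$$
We will deduce that
$$x^{3s+1}\lesssim\sqrt n\,(\log n)^{3s/2},\tag{B.9}$$
which contradicts (B.6) for large $n$.

*Case $s\le1$.* Given $W$, the function $\zeta(v)=\eta(au^TW+|b|v)$ is nondecreasing and has Hölder constant $L|b|^s$. By (A.2),
$$\operatorname{Var}\zeta(Z)\le\tfrac12L|b|^sE\big[|\zeta(Z)-\zeta(Z')|(1+|Z-Z'|)\big]\le3L|b|^sE[Z\zeta(Z)].$$
Averaging over $W$ gives $\psi\le3L|b|^s|E(Vf)|$. By (B.7), $x\le C\sqrt n|b|^s$, and (B.8) gives (B.9).

*Case $s>1$.* Cover $[-M,M]$ by disjoint intervals $J\subset[-2M,2M]$ of length $t$. Put $m_J=\int_J\eta'$ and $\pi_J=\sup_J\phi$. Since $t\le1/M$, we have $\phi_t\ge c\pi_J/t$ on $J\times J$. Therefore
$$\sum_J\pi_Jm_J^2\le CtI(t),\qquad\sum_J\pi_J\le C/t.$$

Take $z\in J$ and a subinterval of $J$ of length $l$ that contains $z$. On this subinterval, the Taylor polynomial of $\eta$ at $z$ differs from $\eta(z)$ by at most $m_J+Ll^s$. Markov's inequality for polynomials gives $\eta'(z)\le C(m_J+l^s)/l$. Choosing $l=\min(t,m_J^{1/s})$ yields
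$$\sup_J\eta'\le C(m_J/t+m_J^{1-1/s}).$$
The same argument on intervals of length 1 gives $\eta'\le C$ everywhere. By Hölder's inequality,
$$E\eta'(Z)^2\le C\sum_J\pi_J\big(m_J^2/t+m_J^{2-1/s}\big)+\frac C{n^2}\le CI(t)\Big[1+t\{t^2I(t)\}^{-1/(2s)}\Big]+\frac C{n^2}.$$

The Hermite formula for $D$ gives $\psi\le b^2E\eta'(Z)^2$. Hence
$$x\le CQ(1+t\delta^{-1/s})+C/n\lesssim1+(\log n)^{3/2}\,n^{1/(2s)}\,x^{-2-1/s}.$$
By (B.6), the term 1 is negligible. This gives (B.9). ∎

### B.5 Proof of Theorem 4

The lower bounds hold already when the covariate distribution $P$ is known. For the upper bounds, use the additional $n$ observations to fit a Gaussian distribution $\hat P$. Work in coordinates in which $\hat P$ is standard. With probability at least $1-\alpha/2$, the mean and covariance of $P$ are within $C/\sqrt n$ of $0$ and the identity. Condition on this event.

The chi-square divergence of $P$ from $\hat P$ is then at most $C/n$. For a fixed $f$, the conditional distribution of $Y$ given $X$ is the same under both designs. By the Cauchy–Schwarz inequality, every event $A$ determined by the remaining $2n$ observations satisfies
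$$P_f(A)\le C_1\hat P_f(A)^{1/2}.$$
Run $\mathcal T^*$ as if the design were $\hat P$, with $\alpha$ replaced by $(\alpha/2C_1)^2$. Its error guarantees under $\hat P$ become error probabilities of at most $\alpha/2$ under $P$.

It remains to compare the hypotheses. The class $\mathcal M$ and the null hypothesis are the same under both designs, and the Hölder constant of the standardized link changes by at most $2^s$. The density ratio $dP/d\hat P$ is at most 2 on the ball of radius $\log n$, whose complement has $P$-probability at most $n^{-2}$. Finally, $\psi$ is the minimum of $E\{f-h(X_{-j})\}^2$ over functions $h$ with values in $[0,1]$. Hence $\psi_P\le2\psi_{\hat P}+n^{-2}$, and Theorems 2 and 3 for $\hat P$ give the result. ∎
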